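# Gaussian Isoperimetry Is Universal for Randomly Mixed High-Dimensional Lipschitz Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Prescott et al. (2021) estimate intrinsic robustness by solving the concentration problem over half spaces only. This restriction loses nothing for Gaussian data, but its cost for other distributions was left open. We show that the cost vanishes for a large class of dependent, non-Gaussian distributions. Consider any Lipschitz generative model followed by a random linear layer or a random rotation, and any perturbation norm. Suppose the effective dimension of the model is much larger than the Dvoretzky dimension of the norm, up to explicit logarithmic terms. Then, at radii comparable to the standard deviation, the concentration function over *all* sets converges to the Gaussian one, and a half space attains the limit. For $\ell_\infty$ with $n$ pixels and at most $n$ latent variables, effective dimension $\gg\log^3n$ suffices. For Gaussian layers and latent dimension comparable to the effective dimension, our threshold has the optimal order in every norm. We also obtain a central limit theorem for isoperimetry: after a random rotation, every isotropic log-concave distribution has an asymptotically Gaussian $\ell_p$ concentration function, for each fixed $p>2$. This fails for $p=2$. The results follow from a deterministic isoperimetric inequality for nonlinear images of Gaussians, in which a standard deviation replaces the Lipschitz constant at the price of an explicit error term.

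## 1 Introduction

An input is vulnerable to an adversary when it lies near the error region of a classifier. The best robustness available to an imperfect classifier is therefore determined by an isoperimetric problem: among sets of a given measure, which has the smallest neighborhood (Gilmer et al., 2018; Mahloujifar et al., 2019a)? Exact answers are known for few distributions.

Two approaches bound the answer from opposite sides. The first searches a restricted family of sets (Mahloujifar et al., 2019b). Prescott et al. (2021) chose half spaces, guided by the Gaussian Isoperimetric Inequality, and obtained much tighter estimates on image benchmarks. They called the gap between the best half space and the best set the *modeling error*, and their evidence that it is small for non-Gaussian data was experimental. The second approach writes the data as the output of a generative model and transfers the Gaussian inequality using a Lipschitz constant (Fawzi et al., 2018; Zhang et al., 2020). This covers all sets, but it was unclear how much the Lipschitz step loses.

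In this work, we close the gap for high-dimensional generative models with a generic last layer. The half space estimate is asymptotically exact, whereas the Lipschitz bound can miss the correct radius by a polynomial factor. The limit depends on the generator only through its total variance.

**Contributions.** We prove an isoperimetric inequality for a nonlinear image of a Gaussian under an arbitrary norm, with a matching half space and an explicit error term (Theorem 3.2). Under $\ell_\infty$, the error is small whenever each pixel has a small Hessian in the latent variables, however the pixels are correlated (Corollary 3.3). Our main result shows that a random last layer makes the error small for every Lipschitz generator of sufficiently large effective dimension (Theorem 4.2). It requires neither independent features nor second derivatives, and it extends to log-concave distributions (Theorem 4.5). Finally, we show that the modeling error can be nearly $1/2$ when the effective dimension is a small constant multiple of the Dvoretzky dimension (Proposition 5.1).

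**Related Work.** Half spaces solve the Gaussian problem exactly (Borell, 1975; Sudakov & Tsirelson, 1978). Among powers of a distribution on the line, optimality of coordinate half spaces under $\ell_2$ characterizes Gaussians (Bobkov & Houdré, 1996), while under $\ell_\infty$ it also holds for certain other log-concave products (Bobkov, 1996). For general log-concave measures, the recently proved Kannan–Lovász–Simonovits conjecture shows that half spaces minimize Euclidean boundary measure up to a universal factor (Bizeul et al., 2026; see also Balasubramanian & Kasiviswanathan, 2026). We determine the limiting concentration function with no constant factor lost.

Another line of work proves Gaussian limits for particular statistics. Examples include typical marginals (Sudakov, 1978; Diaconis & Freedman, 1984; Klartag, 2007), functions with small Hessians (Chatterjee, 2009), and errors of simple models trained on generated data (Goldt et al., 2022; Dandi et al., 2023). Results of this kind supply a half space with nearly Gaussian expansion. Our main task is the converse: to exclude every better set, including sets chosen after the random layer is known.

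Our proof builds on martingale treatments of Gaussian isoperimetry (Barthe & Maurey, 2000; Eldan, 2015), Girsanov couplings (Lehec, 2013), and martingale embeddings (Eldan et al., 2020). The covering argument is in the spirit of Latała (2006).

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The perturbation norm on $\mathbb R^n$ is $\|\cdot\|$, and $\mathcal B_*$ is its dual unit ball. The vectors $Z,\xi,\psi$ are standard Gaussian, and $\Phi$ is the standard normal distribution function. The Jacobian of a map $G$ is $\nabla G$. Constants $c,C$ are absolute, and $C_R$ depends only on $R$. Their values may change between lines.

## 2 Preliminaries

The $\epsilon$-expansion of a Borel set $\mathcal E$ is $\mathcal E_\epsilon=\{x:\|x-x'\|\le\epsilon\text{ for some }x'\in\mathcal E\}$.

**Definition 2.1 (Concentration Function).** For a probability measure $\mu$ on $\mathbb R^n$, let
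$$h_\mu(\alpha,\epsilon)=\inf\{\mu(\mathcal E_\epsilon):\mu(\mathcal E)\ge\alpha\}.$$
Let $h^{\rm HS}_\mu(\alpha,\epsilon)$ be the same infimum over closed half spaces.

The intrinsic robustness of classifiers with risk at least $\alpha$ equals $1-h_\mu(\alpha,\epsilon)$ (Mahloujifar et al., 2019a). The modeling error is $h^{\rm HS}_\mu-h_\mu\ge0$. We compare both functions with the Gaussian profile
$$T_r(\alpha)=\Phi(\Phi^{-1}(\alpha)+r).$$

**Definition 2.2 (Distance to the Gaussian Profile).** For $\sigma,R>0$, let
$$\mathrm{Err}_R(\mu,\sigma)=\sup_{0<\alpha<1,\ 0\le r\le R}\max\Big\{\big|h_\mu(\alpha,\sigma r)-T_r(\alpha)\big|,\ \big|h^{\rm HS}_\mu(\alpha,\sigma r)-T_r(\alpha)\big|\Big\}.$$

At radii up to $R\sigma$, the modeling error is at most $2\,\mathrm{Err}_R(\mu,\sigma)$. By inner regularity and continuity of $T$, this quantity can be computed using countably many parameters, half spaces and finite unions of balls. It is therefore measurable in $\mu$.

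We will use two elementary bounds:
$$|T_r(\alpha)-T_s(\alpha)|\le|r-s|,\qquad |T_r(\alpha)-T_r(\alpha')|\le e^{r^2/2}|\alpha-\alpha'|^{1/2}.\tag{1}$$
The second follows by applying Cauchy–Schwarz to $T_r(\alpha)=\int_{-\infty}^{\Phi^{-1}(\alpha)}e^{-rx-r^2/2}\,d\Phi(x)$. The first implies
$$\mathrm{Err}_R(\mu,1)\le \mathrm{Err}_{2R}(\mu,\sigma)+2R|\sigma-1|\qquad\text{if }|\sigma-1|\le1/2.\tag{2}$$

## 3 A Gaussian Isoperimetric Inequality for Nonlinear Generators

Let $G:\mathbb R^d\to\mathbb R^n$ be nonconstant and locally Lipschitz, with $\mathbb E\|\nabla G(Z)\|_F^2<\infty$. Let $\mu$ be the law of $G(Z)$, and set
$$\sigma^2=\max_{u\in\mathcal B_*}\mathrm{Var}\langle u,G(Z)\rangle .$$
Under $\ell_\infty$, this is the largest variance of a pixel.

We reveal the latent vector gradually, as the endpoint of a standard Brownian motion $(B_t)_{0\le t\le1}$. Put $\Gamma_t(z)=\mathbb E\nabla G(z+\sqrt{1-t}\,Z)$. The Clark–Ocone formula gives
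$$G(B_1)=\mathbb EG(Z)+\int_0^1\Gamma_t(B_t)\,dB_t .$$
Hence the random matrix $Q=\int_0^1\Gamma_t(B_t)\Gamma_t(B_t)^\top dt$ has expectation $\mathrm{Cov}(\mu)$.

**Definition 3.1 (Defect).** Let
$$S^2=\max_{u\in\mathcal B_*}u^\top Qu,\qquad \kappa_t(z)^2=\max_{|v|=1}\mathbb E\big\|\big(\nabla G(z+\sqrt{1-t}\,Z)-\Gamma_t(z)\big)v\big\|^2 .$$
The *defect* of $G$ is $\delta=\delta_1+\delta_2$, where
$$\delta_1=\frac1\sigma\big(\mathbb E(S-\sigma)_+^2\big)^{1/2},\qquad \delta_2=\frac1\sigma\Big(\int_0^1\mathbb E\,\kappa_t(B_t)^2\,dt\Big)^{1/2}.$$

The maximum defining $\kappa_t$ is outside the expectation. A Lipschitz constant accounts for the worst direction at each latent point. The defect accounts only for directions chosen before the latent point is fully revealed. The following theorem, proved in Appendix A, shows that these directions suffice.

**Theorem 3.2 (Nonlinear Gaussian Isoperimetric Inequality).** For every norm, every $G$ as above and every $R>0$,
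$$\mathrm{Err}_R(\mu,\sigma)\le16(1+R)e^{R^2/2}\sqrt\delta .$$
The upper bound on $h^{\rm HS}_\mu$ is achieved by half spaces whose normal is any maximizer in the definition of $\sigma$.

**Corollary 3.3 (Pixels with Small Hessians).** Consider the $\ell_\infty$-norm. Suppose $G$ is nonconstant and each coordinate $G_i$ is $C^2$, with $\|\nabla^2G_i\|_{\rm op}\le\kappa$ everywhere. Then, with $\sigma^2=\max_i\mathrm{Var}\,G_i(Z)$,
$$\mathrm{Err}_R(\mu,\sigma)\le C_R\big(\kappa\sqrt{\log(2n)}/\sigma\big)^{1/2}.$$

**Remark 3.4.** Affine maps have zero defect. For $\mathcal N(\theta,\Sigma)$ under $\ell_p$, Theorem 3.2 thus gives the exact concentration function, with $\sigma=\|\Sigma^{1/2}\|_{2\to p}$. This special case also follows from the classical inequality, and it implies Theorem 3.3 of Prescott et al. (2021). For nonlinear maps, a small Hessian is known to make a single pixel nearly normal (Chatterjee, 2009). Corollary 3.3 shows that the same kind of pixelwise condition controls the expansion of every set under the joint distribution.

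## 4 Universality under Generic Mixing

We now turn to arbitrary Lipschitz generators, such as ReLU networks, followed by a random linear map.

**Definition 4.1 (Generic Mixing and Dimensions).** A *generic mixing matrix* $\Psi\in\mathbb R^{n\times N}$ either has independent $\mathcal N(0,1)$ entries, or equals $\sqrt n\,U$ with $N=n\ge2$ and $U$ a Haar orthogonal matrix. For the perturbation norm, set
$$\sigma_0=\max_{|x|=1}\|x\|,\qquad k=\mathbb E\|\psi\|^2/\sigma_0^2\ge1 .$$
We call $k$ its *Dvoretzky dimension*. For a nonconstant map $g:\mathbb R^d\to\mathbb R^N$ that is $L$-Lipschitz in the Euclidean norms, the *total variance* and *effective dimension* are
$$V=\mathbb E|g(Z)-\mathbb Eg(Z)|^2,\qquad D=V/L^2 .$$

The Gaussian Poincaré inequality gives $D\le d$. For $\ell_p$ with $2\le p<\infty$, we have $\sigma_0=1$ and $k\le Cp\,n^{2/p}$. For $\ell_\infty$, we have $\sigma_0=1$ and $k\le C\log(2n)$. Define
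$$\Delta(k,d,D)=\frac{\sqrt k\,\log(2+d/k)+\log^{3/2}(2d)}{\sqrt D}.$$

**Theorem 4.2 (Universality of Concentration).** Fix any norm and any nonconstant Lipschitz generator $g$. Let $\Psi$ be a generic mixing matrix independent of $Z$, and let $\mu_\Psi$ be the law of $\Psi g(Z)$ given $\Psi$. For every $R>0$,
$$\mathbb E_\Psi\,\mathrm{Err}_R\big(\mu_\Psi,\sigma_0\sqrt V\big)\le C_R\,\Delta(k,d,D)^{1/2}.$$

The proof is in Appendix B. The infimum over sets is inside the expectation, so competing error regions may depend on $\Psi$ in any way.

**Remark 4.3.** If $d=O(D)$, the bound tends to zero as soon as $D/k\to\infty$, whatever $n$ and $N$ are. Under $\ell_\infty$, it is then enough that $D\gg\log n$. If we only know that $d\le n$, then $D\gg\log^3n$ suffices under $\ell_\infty$.

The pixels may also be strongly correlated. If the columns of the last layer are independent $\mathcal N(0,K)$ vectors with $K$ positive definite, apply the theorem to the norm $x\mapsto\|K^{1/2}x\|$. Under $\ell_\infty$, this gives $\sigma_0^2=\max_iK_{ii}$ and again $k\le C\log(2n)$.

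**Remark 4.4.** Theorem 4.2 does not come from closeness to a Gaussian in the perturbation metric. Let $d=N=n$, and let $g_i(z)$ be $n^{1/3}z_i$ clipped to $[-1,1]$. Then $D\sim n^{1/3}$, so the $\ell_\infty$ concentration function of $Ug(Z)$ converges to that of $\mathcal N(0,I_n)$. However, with high probability $Ug(Z)$ is within $\ell_\infty$-distance $o(1)$ of $U\{-1,1\}^n$. The $\frac12$-expansion of this set has Gaussian measure at most $2^n(2\pi)^{-n/2}\to0$.

In the same example, $Ug$ has Lipschitz constant $n^{1/3}$ from $\ell_2$ to $\ell_\infty$. The Lipschitz argument therefore gives only $T_{\epsilon n^{-1/3}}(\alpha)\to\alpha$, while the true limit is $T_\epsilon(\alpha)$.

Log-concave distributions need not be Lipschitz images of Gaussians, but they obey the same law. Let $C_P(Y)$ be the least constant such that $\mathrm{Var}f(Y)\le C_P(Y)\,\mathbb E|\nabla f(Y)|^2$ for all locally Lipschitz $f$.

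**Theorem 4.5 (Log-Concave Distributions).** Let $Y$ have a log-concave density on $\mathbb R^N$. Put $V=\mathrm{tr}\,\mathrm{Cov}(Y)$ and $D=V/C_P(Y)$. Let $\Psi$ be an independent generic mixing matrix, and let $\mu_\Psi$ be the law of $\Psi Y$ given $\Psi$. For every norm and every $R>0$,
$$\mathbb E_\Psi\,\mathrm{Err}_R\big(\mu_\Psi,\sigma_0\sqrt V\big)\le C_R\,\Delta(k,N,D)^{1/8}.$$

Bizeul et al. (2026, Theorem 1.1) show that $C_P(Y)\le C$ for isotropic log-concave $Y$. Substituting $D\ge cn$ gives the following consequence.

**Corollary 4.6 (Central Limit Theorem for Isoperimetry).** Let $Y_n$ be isotropic and log-concave in $\mathbb R^n$, and consider norms with $\sigma_0=1$ and $k=o(n)$. Let $\mu_n$ be the law of $U_nY_n$ given an independent Haar rotation $U_n$. Then $\mathrm{Err}_R(\mu_n,1)\to0$ in probability for each fixed $R$.

This includes $\ell_p$ for every fixed $p\in(2,\infty]$. For these norms, the earlier bound $C_P\le C\log n$ of Klartag (2023) already suffices. The conclusion is false for $\ell_2$, where rotations have no effect. In the isotropic cube, a coordinate half space of measure $1/2$ expands at rate $1/\sqrt{12}$, below the Gaussian rate $1/\sqrt{2\pi}$.

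## 5 Error Analysis

We first show that a dimension condition is needed for half spaces to be nearly optimal. We then account for sampling. Both proofs are in Appendix C.

**Proposition 5.1 (Failure below the Dvoretzky Dimension).** There are absolute constants $c,k_0,R_0>0$ with the following property. For every norm with $k\ge k_0$, there are a Lipschitz generator with $ck\le D\le d\le k$ and a radius $\epsilon\le R_0\sigma_0\sqrt V$ such that, with probability at least $1/2$ over a Gaussian mixing matrix,
$$h_{\mu_\Psi}(1/2,\epsilon)\le0.501\qquad\text{and}\qquad h^{\rm HS}_{\mu_\Psi}(1/2,\epsilon)\ge0.99 .$$

For Gaussian mixing and $d=O(D)$, this locates the threshold at $D\asymp k$ in every norm. The modeling error vanishes when $D/k\to\infty$, and it can be nearly $1/2$ when $D/k$ is a small constant.

Prescott et al. (2021) identify two further sources of error: finite samples and imperfect optimization. Under $\ell_\infty$, a small defect lets us control all three together. Given $m$ independent samples from $\mu$, let $\hat h(\alpha,\epsilon)$ be the optimum of the empirical concentration problem over axis-aligned half spaces. Sorting each coordinate computes $\hat h$ exactly in $O(nm\log m)$ time.

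**Corollary 5.2 (Two-Sided Estimation).** In the setting of Theorem 3.2 with the $\ell_\infty$-norm, with probability at least $1-\gamma$,
$$\sup_{0<\alpha<1,\ 0\le\epsilon\le R\sigma}\big|\hat h(\alpha,\epsilon)-h_\mu(\alpha,\epsilon)\big|\le C_R\Big(\sqrt\delta+\Big(\frac{\log(2n/\gamma)}m\Big)^{1/4}\Big).$$

## 6 Conclusion

For generically mixed Lipschitz or log-concave data of sufficiently high effective dimension, no error region is appreciably more robust than a half space at radii comparable to the standard deviation. Intrinsic robustness is then given by the Gaussian formula. We have not shown that any trained generator or image benchmark meets our hypotheses. For a fixed generator, Theorem 3.2 gives a sufficient condition in terms of its Jacobian. It remains open whether the logarithms in $\Delta$ can be removed, and whether Theorem 4.5 holds under a Poincaré inequality without log-concavity.

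## A Proofs of the Results in Section 3

### A.1 Proof of Theorem 3.2

We begin with two lemmas. Let $(\mathcal F_t)$ be the augmented filtration of $B$. The first lemma represents any event as a threshold of a Gaussian stochastic integral. It uses the process $\Phi^{-1}(\mathbb P(B_1\in A\mid\mathcal F_t))$ studied by Eldan (2015).

**Lemma A.1.** Let $A\subseteq\mathbb R^d$ be Borel, with $\mathbb P(Z\in A)=\Phi(a)$ for some $a\in\mathbb R$. There is a progressively measurable process $w_t$ with $\int_0^1|w_t|^2dt=1$ almost surely, such that $\beta=\int_0^1\langle w_t,dB_t\rangle$ is standard normal and $\{B_1\in A\}=\{\beta>-a\}$ up to a null set.

*Proof.* For $t<1$, the function $\phi(t,z)=\Phi^{-1}\big(\mathbb P(z+\sqrt{1-t}\,Z\in A)\big)$ is finite and smooth. Put $\phi_t=\phi(t,B_t)$ and $\zeta_t=\nabla_z\phi(t,B_t)$. Since $\Phi(\phi_t)$ is a martingale and $\Phi''(x)=-x\Phi'(x)$, Itô's formula gives
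$$d\phi_t=\langle\zeta_t,dB_t\rangle+\tfrac12\phi_t|\zeta_t|^2dt .$$
Let $\rho_t=\exp(-\frac12\int_0^t|\zeta_s|^2ds)$ and $w_t=\rho_t\zeta_t$. Then
$$\rho_t\phi_t=a+\int_0^t\langle w_s,dB_s\rangle,\qquad \int_0^t|w_s|^2ds=1-\rho_t^2 .$$
The stochastic integral has bounded quadratic variation, so it has a finite limit $\beta$ as $t\uparrow1$. By martingale convergence, $\phi_t\to+\infty$ on $\{B_1\in A\}$ and $\phi_t\to-\infty$ on the complement. Hence $\rho_t\to0$, and $\int_0^1|w_t|^2dt=1$.

The exponential martingale now gives $\mathbb Ee^{s\beta}=e^{s^2/2}$ for all $s$, so $\beta$ is standard normal. In particular, $a+\beta\ne0$ almost surely. Its sign is therefore the eventual sign of $\phi_t$. ∎

**Lemma A.2.** Let $X\sim\nu$, $u\in\mathcal B_*\setminus\{0\}$, $b_0\in\mathbb R$ and $\sigma>0$. If $Y=(\langle u,X\rangle-b_0)/\sigma$ has Kolmogorov distance at most $\eta$ from $\mathcal N(0,1)$, then half spaces with normal $u$ achieve
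$$h^{\rm HS}_\nu(\alpha,\sigma r)\le T_r(\alpha)+e^{r^2/2}\sqrt\eta+\eta .$$

*Proof.* Let $b$ be the least number with $\mathbb P(Y\le b)\ge\alpha$. Then $\Phi(b)\le\alpha+\eta$. The $\sigma r$-expansion of $\{Y\le b\}$ lies in $\{Y\le b+r\}$, which has measure at most $T_r(\Phi(b))+\eta$. Now apply (1). ∎

*Proof Sketch of Theorem 3.2.* Adding the drift $rw_t$ to the latent Brownian motion raises the probability of a set from $\alpha$ to exactly $T_r(\alpha)$. The drift is adapted, so its effect on the output can be computed with $\Gamma_t$ in place of $\nabla G$, up to the defect. Cauchy–Schwarz then bounds the displacement by about $\sigma r$. Stein's method supplies the matching half space.

*Complete Proof of Theorem 3.2.* Since $\mathrm{Err}_R\le1$, we may assume $\delta\le1$. It suffices to bound $h_\mu$ from below and $h_\mu^{\rm HS}$ from above.

**The coupling.** Let $\mu(\mathcal E)=\Phi(a)\in(0,1)$; sets of measure one need no argument. Apply Lemma A.1 to $A=G^{-1}(\mathcal E)$. For $0\le s\le r$, define
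$$d\mathbb P_s=e^{s\beta-s^2/2}d\mathbb P,\qquad B^s_t=B_t-s\int_0^tw_{t'}\,dt',\qquad \bar w=\int_0^1w_t\,dt .$$
By Girsanov's theorem, $B^s$ is an $(\mathcal F_t)$-Brownian motion under $\mathbb P_s$. Under $\mathbb P_r$, we also have $\beta\sim\mathcal N(r,1)$. Consequently,
$$G(B^r_1)\sim\mu\ \text{ under }\mathbb P_r,\qquad \mathbb P_r\big(G(B_1)\in\mathcal E\big)=\Phi(a+r).\tag{3}$$
All these measures are equivalent, so each $B_1^s$ has a density under each of them. By Rademacher's theorem and Fubini's theorem, almost surely
$$G(B_1)-G(B_1^r)=\int_0^r\nabla G(B_1^s)\,\bar w\,ds.\tag{4}$$

**The displacement.** Fix $s$, and write
$$\nabla G(B_1^s)\bar w=\int_0^1\Gamma_t(B^s_t)w_t\,dt+\int_0^1\big(\nabla G(B_1^s)-\Gamma_t(B_t^s)\big)w_t\,dt .$$
Pair the first integral with $u\in\mathcal B_*$ and apply Cauchy–Schwarz. Since $\int_0^1|w_t|^2dt=1$, its norm is at most the functional $S$ evaluated on the path $B^s$. Under $\mathbb P_s$, this has the same law as in Definition 3.1.

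Let $\hat w_t=w_t/|w_t|$, with $\hat w_t=0$ when $w_t=0$. Again by Cauchy–Schwarz, the squared norm of the second integral is at most
$$\int_0^1\big\|\big(\nabla G(B_1^s)-\Gamma_t(B_t^s)\big)\hat w_t\big\|^2dt .$$
Both $\hat w_t$ and $B_t^s$ are $\mathcal F_t$-measurable, while $B_1^s-B_t^s$ is independent of $\mathcal F_t$ under $\mathbb P_s$. The conditional expectation of the integrand is thus at most $\kappa_t(B_t^s)^2$. Combining the two bounds,
$$\Big(\mathbb E_s\big(\|\nabla G(B_1^s)\bar w\|-\sigma\big)_+^2\Big)^{1/2}\le\sigma\delta .$$
Since $\mathbb E_s(d\mathbb P_r/d\mathbb P_s)^2=e^{(r-s)^2}$, Cauchy–Schwarz and (4) give
$$\mathbb E_r\big(\|G(B_1)-G(B_1^r)\|-\sigma r\big)_+\le\sigma\delta\,re^{r^2/2}.$$
By (3) and Markov's inequality, for every $\eta>0$,
$$\mu\big(\mathcal E_{\sigma(r+\eta)}\big)\ge T_r(\mu(\mathcal E))-\delta\,re^{r^2/2}/\eta.\tag{5}$$

For $\eta\le r\le R$, apply (5) with $r-\eta$ in place of $r$ and use (1). This yields
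$$h_\mu(\alpha,\sigma r)\ge T_r(\alpha)-\eta-\delta Re^{R^2/2}/\eta .$$
The same bound holds for $r<\eta$, because $h_\mu\ge\alpha\ge T_r(\alpha)-r$. Take $\eta=\sqrt\delta$, or let $\eta\downarrow0$ if $\delta=0$. This proves the lower bound.

**The half space.** Let $u$ attain $\sigma$. Put $Y=\langle u,G(B_1)-\mathbb EG(Z)\rangle/\sigma$ and $y_t=\Gamma_t(B_t)^\top u/\sigma$, so that $Y=\int_0^1\langle y_t,dB_t\rangle$. Let $f$ be $C^1$, with $f$ and $f'$ bounded. The Clark–Ocone formula for $f(Y)$ and the Itô isometry give
$$\mathbb E[Yf(Y)]=\mathbb E[f'(Y)\tau],\qquad \tau=\frac1\sigma\int_0^1\langle u,\nabla G(B_1)y_t\rangle\,dt .$$
Let $q=\int_0^1|y_t|^2dt$. Then $\mathbb Eq=1$ and $q\le S^2/\sigma^2$, so
$$\mathbb E|q-1|=2\,\mathbb E(q-1)_+\le4\delta_1+2\delta_1^2\le6\delta_1 .$$
Moreover, $\tau-q=\sigma^{-1}\int_0^1\langle u,(\nabla G(B_1)-\Gamma_t(B_t))y_t\rangle\,dt$. Conditioning on $\mathcal F_t$ gives
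$$\mathbb E|\tau-q|\le\frac1\sigma\int_0^1\mathbb E\big[\kappa_t(B_t)|y_t|\big]dt\le\delta_2 .$$
Stein's bound states that the total variation distance from $Y$ to $\mathcal N(0,1)$ is at most the supremum of $|\mathbb E[f'(Y)-Yf(Y)]|$ over bounded $C^1$ functions with $|f'|\le2$ (Nourdin & Peccati, 2012, Chapter 3). This distance is therefore at most $2\,\mathbb E|\tau-1|\le12\delta$. Lemma A.2 finishes the proof. ∎

### A.2 Proof of Corollary 3.3

For a unit vector $v$, each function $\langle\nabla G_i,v\rangle$ is $\kappa$-Lipschitz. Gaussian concentration and a union bound over $i$ give $\kappa_t(z)^2\le C\kappa^2\log(2n)$.

Next, $S=\max_iS_i$, where $S_i^2=\int_0^1|\Gamma_t(B_t)^\top e_i|^2dt$ and $\mathbb ES_i\le\sigma$. The map $z\mapsto\Gamma_t(z)^\top e_i$ is $\kappa$-Lipschitz, and a Cameron–Martin shift of norm one moves each $B_t$ by at most one. Thus $S_i$ is $\kappa$-Lipschitz along such shifts. Gaussian concentration on Wiener space gives $\mathbb P(S_i>\sigma+x)\le e^{-x^2/(2\kappa^2)}$, and hence $\mathbb E(S-\sigma)_+^2\le C\kappa^2\log(2n)$. It follows that $\delta\le C\kappa\sqrt{\log(2n)}/\sigma$, and Theorem 3.2 applies. ∎

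## B Proofs of the Results in Section 4

Throughout this appendix, we scale the norm so that $\sigma_0=1$. Then $\mathcal B_*$ lies in the Euclidean unit ball and contains a Euclidean unit vector $u_0$. Besides Gaussian concentration, we use three standard facts.

- **Dual Sudakov inequality** (Pajor & Tomczak-Jaegermann, 1986). For a seminorm $\mathsf n$ on $\mathbb R^d$ and $s\ge1$, the Euclidean unit ball contains a net of at most $e^{s^2}$ points whose $\mathsf n$-radius is at most $C\,\mathbb E\,\mathsf n(\xi)/s$.
- **Noncommutative Khintchine inequality** (Lust-Piquard, 1986; Buchholz, 2001). For matrices $A_j$ and an integer $m\ge1$,
$$\mathbb E\Big\|\sum_j\xi_jA_j\Big\|_{\rm op}^{2m}\le(Cm)^m\max\Big\{\mathrm{tr}\Big[\Big(\sum_jA_j^*A_j\Big)^m\Big],\ \mathrm{tr}\Big[\Big(\sum_jA_jA_j^*\Big)^m\Big]\Big\}.$$
- **Sudakov–Fernique comparison** (in the form of Vitale, 2000). If two Gaussian processes have the same mean function, and one has larger increment variances, then that one has the larger expected supremum.

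### B.1 Fluctuations of the Jacobian

Fix an $L$-Lipschitz map $f:\mathbb R^d\to\mathbb R^N$, and let $J=\nabla f(Z)-\mathbb E\nabla f(Z)$. The next lemma is false for general random matrices of bounded operator norm. It uses the symmetry of second derivatives.

**Lemma B.1.** For every square-integrable scalar function $\varphi$,
$$\|\mathbb E[\varphi(Z)J]\|_F^2\le2L^2\,\mathbb E\varphi(Z)^2 .$$

*Proof.* By centering, density and mollification, we may assume that $\varphi$ is a polynomial of mean zero and that $f$ is smooth with bounded second derivatives. Let $p$ be a polynomial solving $\langle z,\nabla p\rangle-\mathrm{tr}\nabla^2p=\varphi$. Hermite expansion gives
$$\mathbb E\varphi^2=\mathbb E|\nabla p|^2+\mathbb E\|\nabla^2p\|_F^2 .$$
Integrate by parts in $z_i$ and then in $z_j$:
$$\mathbb E[\varphi\,\partial_jf]=\sum_i\mathbb E[\partial_ip\;\partial_i\partial_jf]=\mathbb E[Z_j\,\nabla f\,\nabla p]-\mathbb E[\nabla f\,\partial_j\nabla p].$$
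By Bessel's inequality, the squared norms of the first terms sum over $j$ to at most $\mathbb E|\nabla f\,\nabla p|^2\le L^2\mathbb E|\nabla p|^2$. By Jensen's inequality, those of the second terms sum to at most $L^2\mathbb E\|\nabla^2p\|_F^2$. The claim follows from $|x-y|^2\le2|x|^2+2|y|^2$. ∎

**Lemma B.2.** Let $\Psi$ be a Gaussian mixing matrix, and set $F(v)=(\mathbb E_Z\|\Psi Jv\|^2)^{1/2}$. Then
$$\Big(\mathbb E_\Psi\max_{|v|\le1}F(v)^2\Big)^{1/2}\le CL\Big(\sqrt k\log(2+d/k)+\log^{3/2}(2d)\Big).$$

*Proof.* Define two seminorms on $\mathbb R^d$:
$$a(v)=(\mathbb E|Jv|^2)^{1/2},\qquad b(v)=\max_{|y|=1}(\mathbb E\langle y,Jv\rangle^2)^{1/2}.$$
They satisfy $b(v)\le a(v)\le L|v|$. For fixed $v$, we have $\mathbb E_\Psi F(v)^2=k\,a(v)^2$. Also, $F(v)$ is $b(v)$-Lipschitz in $\Psi$ for the Frobenius norm, because $\mathbb E|MJv|^2\le\|M\|_F^2\,b(v)^2$ for every matrix $M$. For a finite set $\mathcal V$, Gaussian concentration therefore gives
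$$\Big(\mathbb E_\Psi\max_{\mathcal V}F^2\Big)^{1/2}\le\sqrt k\,\max_{\mathcal V}a+C\sqrt{\log(2|\mathcal V|)}\,\max_{\mathcal V}b.\tag{6}$$

**Gaussian averages.** Clearly $\mathbb E\,a(\xi)\le L\sqrt d$. To bound $\mathbb E\,b(\xi)$, define operators $A_jy=\langle y,Je_j\rangle$ from $\mathbb R^N$ to the finite-dimensional subspace of $L^2$ spanned by the entries of $J$. Then $b(v)=\|\sum_jv_jA_j\|_{\rm op}$. We have
$$\sum_jA_j^*A_j=\mathbb E[JJ^\top]\preceq L^2I,\qquad \sum_jA_jA_j^*\preceq2L^2I,$$
where the second inequality is Lemma B.1. Both operators have trace $\mathbb E\|J\|_F^2\le dL^2$. The noncommutative Khintchine inequality with $m=\lceil\log(2d)\rceil$ gives
$$\mathbb E\,b(\xi)\le CL\lambda,\qquad\text{where }\lambda=\sqrt{\log(2d)}.$$

**Chaining.** Put $s_j=2^j\sqrt k$ for $0\le j\le\ell=\lceil\log_2d\rceil$. Apply the dual Sudakov inequality to $a/\sqrt d+b/\lambda$. We obtain maps $\pi_j$ from the unit ball to itself, each taking at most $e^{s_j^2}$ values, such that
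$$a(v-\pi_jv)\le CL\sqrt d/s_j,\qquad b(v-\pi_jv)\le CL\lambda/s_j .$$
Decompose
$$v=\pi_0v+\sum_{j=1}^\ell(\pi_jv-\pi_{j-1}v)+(v-\pi_\ell v).$$
Since $F$ is a seminorm, we may bound the $L^2(\Psi)$-norm of its supremum separately for each term.

By (6), the first term contributes at most $CL\sqrt k$.

The $j$-th difference takes at most $e^{2s_j^2}$ values. Each satisfies $a\le CL\min\{1,\sqrt d/s_j\}$ and $b\le CL\lambda/s_j$. By (6), the differences together contribute at most
$$CL\sum_{j=1}^\ell\Big(\sqrt k\,\min\{1,2^{-j}\sqrt{d/k}\}+\lambda\Big)\le CL\big(\sqrt k\log(2+d/k)+\lambda^3\big).$$

For the last term, note that $F$ vanishes on the kernel of $a$. Let $(v_i)$ be an $a$-orthonormal basis of the quotient by this kernel. Then $F(x)\le a(x)(\sum_iF(v_i)^2)^{1/2}$ for all $x$, and $\mathbb E_\Psi\sum_iF(v_i)^2\le dk$. The last term thus contributes at most $CL\sqrt d\sqrt{dk}/s_\ell\le CL$. Adding the contributions proves the lemma. ∎

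### B.2 Fluctuations of the Covariance

**Lemma B.3.** Let $\Psi$ be a Gaussian mixing matrix, and let $0\preceq Q\preceq L^2I_N$ be fixed. Put $M=\Psi Q\Psi^\top-(\mathrm{tr}\,Q)I_n$ and $\Lambda=\max_{u\in\mathcal B_*}u^\top Mu\ge0$. Then
$$\mathbb E\Lambda^2\le C(L^2k\,\mathrm{tr}\,Q+L^4k^2),\qquad \mathbb E(u_0^\top Mu_0)^2\le CL^2\,\mathrm{tr}\,Q .$$

*Proof.* The second expectation equals $2\,\mathrm{tr}(Q^2)$, which gives the second bound. For the first, let
$$\Xi=\max_{u\in\mathcal B_*}\big(|Q^{1/2}\Psi^\top u|-|u|\sqrt{\mathrm{tr}\,Q}\big)\ge0 .$$
For $u\in\mathcal B_*$ and $y\in\{Q^{1/2}x:|x|\le1\}$, compare the process $\langle u,\Psi y\rangle$ with $|u|\langle\xi,y\rangle+L\langle\psi,u\rangle$, where $\xi$ and $\psi$ are independent. The latter has larger increments, since
$$\|uy^\top-u'y'^\top\|_F^2-\big||u|y-|u'|y'\big|^2=2\langle y,y'\rangle\big(|u||u'|-\langle u,u'\rangle\big)\le L^2|u-u'|^2 .$$
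Subtract $|u|\sqrt{\mathrm{tr}\,Q}$ from both processes. Sudakov–Fernique comparison gives
$$\mathbb E\,\Xi\le\mathbb E\big(|Q^{1/2}\xi|-\sqrt{\mathrm{tr}\,Q}\big)_++L\,\mathbb E\|\psi\|\le L+L\sqrt k .$$
As $\Xi$ is $L$-Lipschitz in $\Psi$, we get $(\mathbb E\,\Xi^4)^{1/4}\le CL\sqrt k$. The claim follows from $\Lambda\le2\Xi\sqrt{\mathrm{tr}\,Q}+\Xi^2$. ∎

**Lemma B.4.** Lemmas B.2 and B.3 also hold for $\Psi=\sqrt n\,U$, with larger absolute constants.

*Proof.* Write a square Gaussian matrix in polar form $W=UH$. The factor $H=(W^\top W)^{1/2}$ is independent of the Haar matrix $U$, and its law is invariant under orthogonal conjugation. We have $\mathbb E\,\mathrm{tr}(H^2)=n^2$ and $\mathbb E\,\mathrm{tr}(H^4)=n^2(2n+1)$. Hölder's inequality then gives $\mathbb E\,\mathrm{tr}H\ge n^{3/2}/\sqrt3$. Hence
$$\mathbb E[W\mid U]=c_1\Psi\qquad\text{with }c_1\ge1/\sqrt3 .$$
The quantity $\max_{|v|\le1}F(v)$ is a seminorm in the mixing matrix, so Jensen's inequality transfers Lemma B.2.

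By invariance, and with Kronecker symbols,
$$\mathbb E[H_{ij}H_{i'j'}]=x\,\delta_{ij}\delta_{i'j'}+y(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}),$$
where $y=\mathbb EH_{12}^2\ge0$. Thus $\mathbb E[HQH]=(x+y)Q+y(\mathrm{tr}\,Q)I$. Taking $Q=I$ shows that $x+y+ny=n$. Consequently,
$$\mathbb E\big[WQW^\top-(\mathrm{tr}\,Q)I\mid U\big]=\frac{x+y}n\big(\Psi Q\Psi^\top-(\mathrm{tr}\,Q)I\big).$$
Also, $(x+y)n^2\ge xn^2+2yn=\mathbb E(\mathrm{tr}H)^2\ge n^3/3$, so the prefactor is at least $1/3$. Both $\Lambda$ and $|u_0^\top Mu_0|$ are nonnegative, convex and positively homogeneous in $M$. Jensen's inequality therefore transfers Lemma B.3. ∎

### B.3 Proof of Theorem 4.2

By translation and scaling, assume $\mathbb Eg(Z)=0$ and $V=1$, so that $L=D^{-1/2}$. Write $\Delta=\Delta(k,d,D)$. We may assume $\Delta\le1$. Note that $L\le L\sqrt k\le2\Delta$.

Let $\Gamma_t$ and $Q$ be the objects of Section 3 for the map $g$, and let $\Sigma=\mathbb EQ=\mathrm{Cov}(g(Z))$. Then $Q\preceq L^2I$ and $\mathrm{tr}\,\Sigma=1$. With $m_t=\mathbb E[g(B_1)\mid\mathcal F_t]$, Itô's formula gives
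$$|g(B_1)|^2=\mathrm{tr}\,Q+2\int_0^1\langle m_t,\Gamma_t(B_t)\,dB_t\rangle .$$
The stochastic integral has second moment at most $L^2$. The Gaussian Poincaré inequality gives $\mathrm{Var}\,|g(Z)|^2\le4L^2$. Hence
$$\mathbb E(\mathrm{tr}\,Q-1)^2\le16L^2.\tag{7}$$

Now let $S$, $\kappa_t$ and $\sigma_\Psi$ be the objects of Section 3 for $G=\Psi g$. Define three functions of $\Psi$:
$$\eta_1=\big(\mathbb E_B(S-1)_+^2\big)^{1/2},\qquad \eta_2=\Big(\int_0^1\mathbb E_B\,\kappa_t(B_t)^2dt\Big)^{1/2},\qquad \eta_3=|u_0^\top\Psi\Sigma\Psi^\top u_0-1| .$$
We bound each of them, using Lemma B.4 in the Haar case.

First, $S^2=\max_{u\in\mathcal B_*}u^\top\Psi Q\Psi^\top u\le\mathrm{tr}\,Q+\Lambda$, so $(S-1)_+\le|\mathrm{tr}\,Q-1|+\Lambda$. The matrix $Q$ is independent of $\Psi$. Applying Lemma B.3 conditionally on $Q$, together with (7), gives $\mathbb E\eta_1^2\le C\Delta^2$.

Second, for fixed $t<1$ and $z$, the map $f(x)=g(z+\sqrt{1-t}\,x)/\sqrt{1-t}$ is $L$-Lipschitz. Lemma B.2 gives $\mathbb E_\Psi\kappa_t(z)^2\le C\Delta^2$. Integrating, $\mathbb E\eta_2^2\le C\Delta^2$.

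Third, Lemma B.3 applied to $\Sigma$ gives $\mathbb E\eta_3^2\le CL^2$.

Thus $\eta=\eta_1+\eta_2+\eta_3$ satisfies $\mathbb E\eta\le C\Delta$. Since $u_0^\top\Psi\Sigma\Psi^\top u_0\le\sigma_\Psi^2\le\mathbb E_BS^2$, we have
$$1-\eta_3\le\sigma_\Psi\le1+\eta_1 .$$
If $\eta\le1/2$, then $|\sigma_\Psi-1|\le\eta$, and the defect of $\Psi g$ is at most $2\eta$. Theorem 3.2 and (2) give $\mathrm{Err}_R(\mu_\Psi,1)\le C_R\sqrt\eta$. The same bound is trivial if $\eta>1/2$. Taking expectations completes the proof. ∎

### B.4 Proof of Theorem 4.5

Assume $\mathbb EY=0$ and $V=1$. Put $L^2=C_P(Y)=1/D$ and $\Delta=\Delta(k,N,D)$, and assume $\Delta\le1$. Then $L\le2\Delta$. The Poincaré inequality gives
$$1/N\le\|\mathrm{Cov}(Y)\|_{\rm op}\le L^2,\qquad \mathrm{Var}\,|Y|^2\le4L^2.\tag{8}$$

**Conditioning on a noisy observation.** We use a standard localization device. Let $s=L^2/\Delta$ and $\Theta=Y+\sqrt s\,Z$, with $Z$ independent of $(Y,\Psi)$. For bounded $\varphi$, the function $y\mapsto\mathbb E\varphi(y+\sqrt sZ)$ has gradient $s^{-1/2}\mathbb E[Z\varphi(y+\sqrt sZ)]$. By Bessel's inequality, the squared norm of this gradient is at most $\mathrm{Var}(\varphi(\Theta)\mid Y=y)/s$. The Poincaré inequality now gives $\mathrm{Var}\,\mathbb E[\varphi(\Theta)\mid Y]\le\Delta\,\mathrm{Var}\,\varphi(\Theta)$. An operator and its adjoint have equal norms, so
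$$\mathrm{Var}\,\mathbb E[f(Y)\mid\Theta]\le\Delta\,\mathrm{Var}f(Y)\qquad\text{for all square-integrable }f.\tag{9}$$

Let $V_\Theta=\mathbb E[|Y|^2\mid\Theta]-|\mathbb E[Y\mid\Theta]|^2$. By (8), and by (9) applied to each coordinate,
$$\mathbb E|V_\Theta-1|\le2L+\Delta\le5\Delta.\tag{10}$$

Given $\Theta=\theta$, the density of $Y$ is $e^{-|y|^2/(2s)}$ times a log-concave function. By Caffarelli's (2000) contraction theorem, every such law is a $\sqrt s$-Lipschitz image of the standard Gaussian on $\mathbb R^N$. When $|V_\theta-1|\le1/2$, the effective dimension of this generator is at least $D\Delta/2$. Its parameter in Theorem 4.2 is then at most $\sqrt{2\Delta}$.

Let $\mu_{\Psi,\theta}$ be the conditional law of $\Psi Y$. Theorem 4.2, (2) and (10) give
$$\mathbb E_{\Psi,\Theta}\,\mathrm{Err}_R(\mu_{\Psi,\Theta},1)\le C_R\Delta^{1/4}.\tag{11}$$

**Lower bound.** Fix $\Psi$ and a Borel set $\mathcal E$. By (9), the random variable $\mu_{\Psi,\Theta}(\mathcal E)$ has mean $\mu_\Psi(\mathcal E)$ and variance at most $\Delta$. Using (1), for $r\le R$ we obtain
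$$\mu_\Psi(\mathcal E_r)=\mathbb E_\Theta\,\mu_{\Psi,\Theta}(\mathcal E_r)\ge T_r(\mu_\Psi(\mathcal E))-e^{R^2/2}\Delta^{1/4}-\mathbb E_\Theta\mathrm{Err}_R(\mu_{\Psi,\Theta},1).$$
The last term does not depend on $\mathcal E$ or $r$, and (11) bounds its expectation over $\Psi$.

**Upper bound.** We follow the argument of Diaconis & Freedman (1984). Let $Y'$ be an independent copy of $Y$. By (8), $\mathbb E\big||Y|^2-1\big|\le2L$ and $\mathbb E|\langle Y,Y'\rangle|\le L$. Therefore
$$\mathbb E_\xi\big|\mathbb E_Ye^{it\langle\xi,Y\rangle}-e^{-t^2/2}\big|^2=\mathbb Ee^{-t^2|Y-Y'|^2/2}-2e^{-t^2/2}\,\mathbb Ee^{-t^2|Y|^2/2}+e^{-t^2}\le CLt^2 .$$
Apply Esseen's smoothing inequality on $|t|\le L^{-1/4}$. It shows that the law of $\langle\xi,Y\rangle$ given $\xi$ has expected Kolmogorov distance at most $CL^{1/4}$ from $\mathcal N(0,1)$.

For Gaussian mixing, $\Psi^\top u_0$ is distributed as $\xi$. For Haar mixing, it is distributed as $\sqrt N\xi/|\xi|$. This rescaling adds at most $C\,\mathbb E\big||\xi|/\sqrt N-1\big|\le CL$ to the expected distance. In both cases, Lemma A.2 gives
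$$\mathbb E_\Psi\sup_{\alpha,\ r\le R}\big(h^{\rm HS}_{\mu_\Psi}(\alpha,r)-T_r(\alpha)\big)_+\le C_RL^{1/8}\le C_R\Delta^{1/8}.$$
Together with the lower bound, this proves the theorem. ∎

## C Proofs of the Results in Section 5

### C.1 Proof of Proposition 5.1

Assume $\sigma_0=1$. Let $m=2000$, and let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$. Define a polygonal curve on $[0,1]$ by
$$\chi(t)=\sqrt m\sum_{j=0}^m\lambda_j(t)e_j,\qquad \lambda_j(t)=(1-|mt-j|)_+ .$$
The weights $\lambda_j(t)$ sum to one, and at most two are nonzero. Hence $|\chi(t)|^2\ge m/2$. If $|t-t'|\ge2/m$, then $\chi(t)$ and $\chi(t')$ have disjoint supports, so $|\chi(t)-\chi(t')|\ge\sqrt m$. Since $\int_0^1\lambda_j\le1/m$, Jensen's inequality gives $\int_0^1\langle y,\chi(t)\rangle^2dt\le|y|^2$.

Let $d=\lfloor k/(16(m+1))\rfloor$, $N=(m+1)d$, and
$$g(z)=\big(\chi(\Phi(z_1)),\dots,\chi(\Phi(z_d))\big).$$
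The Lipschitz constant of $g$ is bounded by an absolute constant. Moreover, $\mathrm{Cov}(g(Z))\preceq I$ and $V\ge d(m/2-1)$. For large $k$, it follows that $ck\le D\le d\le k$, and that $\epsilon=22\sqrt k$ is at most $R_0\sqrt V$.

By Gordon (1985), the expected minimum and maximum of $\|\Psi y\|$ over unit vectors $y$ are within $\sqrt N\le\sqrt k/4$ of $\mathbb E\|\psi\|$. Both are $1$-Lipschitz in $\Psi$, and $\sqrt{k-1}\le\mathbb E\|\psi\|\le\sqrt k$. Thus, for large $k$, with probability at least $1/2$,
$$\tfrac12\sqrt k\,|y|\le\|\Psi y\|\le2\sqrt k\,|y|\qquad\text{for all }y\in\mathbb R^N.$$
Fix such a matrix $\Psi$.

The $\sigma$-compact set $\mathcal E=\Psi g(\{z_1\le0\})$ has measure at least $1/2$. If $\Phi(z_1)\ge1/2+2/m$, then $\Psi g(z)$ is at distance at least $\sqrt{mk}/2>\epsilon$ from $\mathcal E$. Hence $\mu_\Psi(\mathcal E_\epsilon)\le1/2+2/m=0.501$.

Now take any half space $\{\langle u,x\rangle\le b\}$ of measure at least $1/2$, with $u$ of dual norm one. The standard deviation of $\langle u,\Psi g(Z)\rangle$ is at most $|\Psi^\top u|\le2\sqrt k$. By Cantelli's inequality, $b$ is at least the mean minus $2\sqrt k$. The expansion is $\{\langle u,x\rangle\le b+\epsilon\}$, whose threshold exceeds the mean by at least $20\sqrt k$. By Chebyshev's inequality, it has measure at least $0.99$. ∎

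### C.2 Proof of Corollary 5.2

Let $\eta=\sqrt{\log(2n/\gamma)/(2m)}$. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, with probability at least $1-\gamma$ the empirical and true measures of every axis-aligned half space differ by at most $\eta$. We work on this event.

Expansions of axis-aligned half spaces are again axis-aligned. Thus $\hat h(\alpha,\sigma r)\ge h_\mu(\alpha-\eta,\sigma r)-\eta$ for $\alpha>\eta$. Theorem 3.2 and (1) give
$$\hat h(\alpha,\sigma r)\ge T_r(\alpha)-C_R(\sqrt\delta+\sqrt\eta).$$
For $\alpha\le\eta$, this bound holds because $T_r(\alpha)\le e^{R^2/2}\sqrt\eta$.

Conversely, a coordinate vector attains $\sigma$. By the proof of Theorem 3.2, the empirical law of this coordinate, centered by its true mean and divided by $\sigma$, has Kolmogorov distance at most $12\delta+\eta$ from $\mathcal N(0,1)$. Applying Lemma A.2 to the empirical measure gives the matching upper bound on $\hat h$. A final application of Theorem 3.2 replaces $T_r(\alpha)$ by $h_\mu(\alpha,\sigma r)$. ∎
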